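# Two Spare Layers Give Polylogarithmic Regret for Acknowledgment-Based Rate Adaptation on Jammed Gaussian Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rate adaptation over $T$ packets on an AWGN link attacked by a jammer of known peak power. The jammer knows the algorithm and the whole past, but not the transmitter's current random choice. The transmitter has fixed power, uses superposition codes, and observes only per-layer acknowledgments. Packets are long, so a layer is decoded exactly when the jamming power does not exceed its design level. Regret is the expected loss of throughput relative to the best fixed code chosen in hindsight.

We show that $k+2$ layers match the best $k$-layer code with regret $O(k^3\ln^4T)$, whereas every algorithm limited to $k$ layers has regret $\Omega_k(T^{2/3})$. Two layers suffice to match the best single rate, with regret $O(\ln^2T)$. Against the best code with any number of layers, the minimax regret with $L$ layers is $T/L^2+T^{1/3}$, up to constants and a polylogarithmic factor on the second term.

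## I. Introduction

Wireless links choose their transmission rate packet by packet, usually on the evidence of acknowledgments alone. This feedback loop is an attractive target. An adversary who disturbs a few well-chosen packets can steer deployed IEEE 802.11 algorithms to very poor rates [3].

Firouzbakht, Noubir and Salehi [1] modeled this conflict as a zero-sum game between a transmitter that selects a rate and a jammer with peak and average power limits. They found the equilibrium and showed that randomization strongly favors the jammer. They also considered superposition coding against such a jammer [2]. An equilibrium strategy, however, is not yet an adaptation algorithm. It requires the jammer's average power, ignores acknowledgments, and is not designed to exploit a jammer who plays badly.

Learning theory offers partial answers. Rate selection on stochastic channels has been treated as a bandit problem [4]. Against an adversary, choosing one rate from a continuum is the posted-price problem of Kleinberg and Leighton [5], whose regret is of order $T^{2/3}$ up to logarithms. Layered transmission [6]–[8] is usually optimized for a known channel distribution. Karasik *et al.* [9] learn the layers from $n$ exact, independent channel samples, with a gap of $O(\sqrt{\ln n/n})$ per packet.

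With exact observations and unlimited layers, our problem is related to prediction with monotone distributions. There the exponent $1/3$ is known for independent samples [10], [11], and [11] gives a pathwise bound of $O(\sqrt{T\ln T})$. These results do not cover a transmitter that has few layers and sees only acknowledgments.

In this paper we ask how much such a transmitter must lose by not knowing the jammer. We work in the long-packet Gaussian model of Section II and prove the following.

- With $k+2$ layers, the regret against the best $k$-layer code is $O(k^3\ln^4T)$. This holds on every fixed window of consecutive packets (Theorem 1).
- With only $k$ layers, the regret is $\Omega_k(T^{2/3})$ (Theorem 2).
- With two layers, the regret against the best single rate is $O(\ln^2T)$ (Theorem 3). The equilibrium payoff of [1] is therefore attained to within $O(\ln^2T/T)$ per packet without knowledge of the jammer's average power.
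- Against codes with any number of layers, the minimax regret with $L$ layers lies between constant multiples of $T/L^2+T^{1/3}$ and $T/L^2+T^{1/3}\ln^{8/3}T$ (Theorem 4).

The mechanism is as follows. When the transmitter is undecided among several codes, superposing them earns more than choosing one at random. The surplus is proportional to the variance of their payoffs. We show that acknowledgments can estimate all these payoffs with an error controlled by the *same* variance, so the surplus pays for the learning.

The surplus is the effect behind universal portfolios [13]. The closest use of it under partial feedback that we know of is by Saad and Blanchard [12]. Their regret grows linearly with the number of experts, which here is $T^{\Theta(k)}$. We also borrow the ideas of chaining under partial feedback [14], implicit exploration [15] and fixed share [16].

Section II describes the system and Section III defines the game. Section IV establishes the surplus and the estimator, and Section V derives the regret bounds. Section VI treats two special benchmarks, and Section VII concludes. The lower bounds are proved in the appendices.

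## II. System Model and Problem Statement

### A. The Channel Model

The link is an AWGN channel with noise power $N>0$ and transmit power at most $P$ in each packet. There are $T\ge2$ packets, each decoded on its own. During packet $t$ the jammer adds Gaussian noise of power $j_t\in[0,J_{\max}]$, where $J_{\max}>0$. We call
$$x_t=N+j_t\in[N,M],\qquad M=N+J_{\max},$$
the *level* of the packet.

Rates are in nats per two real channel uses, which is twice the normalization of [1]. Put $A=\ln(1+P/N)$. The transmitter knows $P,N,J_{\max}$ and $T$. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $P,N,J_{\max}$.

### B. The Transmitter Model

An *$L$-layer code* has thresholds $N\le a_1<\dots<a_L\le M$ and cumulative powers $0=z_0\le z_1\le\dots\le z_L\le P$. Layer $i$ has power $z_i-z_{i-1}$ and rate
$$r_i=\ln\frac{a_i+z_i}{a_i+z_{i-1}}. \tag{1}$$
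The receiver decodes successively, beginning with layer $L$, so $r_i$ is the capacity available to layer $i$ at level $a_i$.

We apply the long-packet idealization of [1] to each layer: layer $i$ is recovered if and only if $x\le a_i$. Before the next packet, the transmitter receives the acknowledgments $\mathbf 1\{x\le a_i\}$ without error, and nothing else.

A layer of zero power is called a *probe*, and it counts toward $L$. Probes are only a convenience. Giving them small positive power leaves the acknowledgments unchanged and changes the rates by arbitrarily little.

### C. The Jammer Model

The jammer knows the transmitter's algorithm and all earlier codes and acknowledgments. As in [1], the two players move simultaneously within a packet, so the jammer does not see the current random choice.

Our upper bounds hold whatever average power the jammer spends. The lower bounds remain true, with other constants, under any budget $\sum_tj_t\le TJ_{\rm ave}$ with $J_{\rm ave}>0$. To see this, apply them with $\min(J_{\rm ave},J_{\max})$ in place of $J_{\max}$. A threshold above the largest possible level can be lowered to that level without changing its acknowledgment or reducing the payoff.

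## III. Game Model

### A. The Utility Function and the Regret

We identify a code with its payoff function
$$u(x)=\sum_ir_i\mathbf 1\{x\le a_i\},\qquad 0\le x\le M. \tag{2}$$
This function is nonincreasing and takes values in $[0,A]$.

Let $\mathcal U_k$ be the set of codes with at most $k$ layers, and let $\mathcal U_\infty=\bigcup_k\mathcal U_k$. Any finite set of levels forms a degraded Gaussian broadcast channel, whose capacity region is given by the rates (1) [6], [17]. Thus no other way of encoding nested messages in a packet outperforms $\mathcal U_\infty$.

Let $u_t$ be the code used for packet $t$. The regret against $\mathcal U_k$ on a window $W$ of consecutive packets is
$$\mathbb E\Big[\sup_{u\in\mathcal U_k}\sum_{t\in W}u(x_t)-\sum_{t\in W}u_t(x_t)\Big]. \tag{3}$$
For $W=\{1,\dots,T\}$, let $\mathrm{Reg}_T(L,k)$ be the infimum, over algorithms with at most $L$ layers per packet, of the supremum of (3) over jammers.

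### B. The Strategy Sets

Define $\Pi(u)=\int_0^M(e^{u(x)}-1)\,dx$. For a step function $a:[0,P]\to[N,M]$, define
$$u_a(x)=\int_0^P\frac{\mathbf 1\{x\le a(z)\}}{a(z)+z}\,dz. \tag{4}$$
The codes that use full power are exactly the $u_a$ with $a$ nondecreasing, and every code is dominated by one of these. The next lemma collects standard facts about broadcast channels (see [18]; part (b) can also be seen through dirty paper coding [19]).

**Lemma 1.**

(a) *A function of the form (2) with $r_i\ge0$ is a code with thresholds $a_i$ if and only if $\Pi(u)\le P$. Its total power is $\Pi(u)$.*

(b) *If the step function $a$ takes at most $L$ values, then $u_a\in\mathcal U_L$, whether or not $a$ is monotone.*

*Proof.* Let $v\ge0$ and $v'=v+r\mathbf 1_{[0,a]}$ with $r\geq0$. Then $\Pi(v')=\Pi(v)+(e^r-1)\int_0^ae^v$. Hence
$$a+\Pi(v')\le e^r\big(a+\Pi(v)\big),$$
with equality if $v$ vanishes beyond $a$.

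Add the layers in increasing order of threshold. Equality holds at each step, so the successive values of $\Pi$ are the numbers $z_i$ determined by (1). This proves (a).

For (b), add the pieces of (4) in increasing order of $z$. By induction, $\Pi\le z$ after the piece that ends at $z$. Now apply (a). ∎

We next make the problem finite. Let $S=\lceil\log_2T\rceil$ and
$$\mathcal X=\{N+i2^{-S}J_{\max}:1\le i\le2^S\}.$$
Let $\mathcal E$ be the set of codes $u_a$ for which $a$ is nondecreasing, takes at most $k$ values, all in $\mathcal X$, and jumps only at multiples of $2^{-S}P$. Then $\ln|\mathcal E|=O(kS)$.

Given a nondecreasing $a$ with at most $k$ values, round its argument and then its value upward to these grids. This gives $a'\ge a$ with $u_{a'}\in\mathcal E$, and for every $x$,
$$u_a(x)-u_{a'}(x)\le\frac1{N^2}\int_0^P(a'-a)\,dz\le\frac{2PJ_{\max}}{N^2T}.$$
Replacing $\mathcal U_k$ by $\mathcal E$ in (3) therefore costs $O(1)$.

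Our algorithms use only thresholds in $\mathcal X$. Rounding $x_t$ upward to $\mathcal X$ then changes neither payoffs nor acknowledgments. In analyzing the algorithms we may thus assume $x_t\in\mathcal X$.

## IV. Game Characterization

Fix a mixed strategy $w$ with full support on $\mathcal E$. Write $\langle f\rangle=\sum_uw(u)f(u)$ and $\|f\|^2=\langle f^2\rangle$. The mean and variance of the payoff at level $x$ are
$$m(x)=\langle u(x)\rangle,\qquad V(x)=\|u(x)-m(x)\|^2.$$
Let $d$ be the number of spare layers, with $1\le d\le2k$, and put
$$\gamma=\frac dk\cdot\frac{\ln\cosh(A/2)}{A^2}\le\frac14. \tag{5}$$

### A. Existence of a Layering Gain

**Lemma 2.** *There is a random code with at most $k+d$ layers and thresholds in $\mathcal X$ whose expected payoff is at least $m(x)+\gamma V(x)$ at every level $x$.*

*Proof.* Draw $u=u_a$ and $u'$ independently from $w$, and let
$$h=\ln\frac{e^u+e^{u'}}2=\frac{u+u'}2+\ln\cosh\frac{u-u'}2 .$$
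Since $y^{-2}\ln\cosh(y/2)$ decreases in $|y|$ and $\mathbb E(u(x)-u'(x))^2=2V(x)$, we have
$$\mathbb Eh(x)\ge m(x)+2A^{-2}\ln\cosh(A/2)\,V(x).$$

Moreover $\Pi(h)=P$. By Lemma 1(a), $h=u_\alpha$ for a step function $\alpha$ with $2k$ pieces, some possibly empty. Choose $d$ of these pieces uniformly at random. Let $\tilde a$ equal $\alpha$ on the chosen pieces and $a$ elsewhere.

By Lemma 1(b), $u_{\tilde a}$ is a code with at most $k+d$ layers. By (4), its mean given $u,u'$ is $(1-\frac d{2k})u+\frac d{2k}h$. Taking expectations proves the claim. ∎

### B. Existence of Low-Variance Probing Rules

A *probing rule with $d$ probes and cost $D$* sends a code drawn from $w$ together with at most $d$ random probes in $\mathcal X$. From the acknowledgments it computes a number $\zeta(u)\le D$ for each $u\in\mathcal E$. We require that for each $x\in\mathcal X$ there be a number $\theta$, independent of $u$, such that
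$$e(u):=\mathbb E\zeta(u)-u(x)+\theta\ge0,\qquad\langle e\rangle\le\frac\gamma4V(x)+\frac AT, \tag{6}$$
$$\mathbb E\|\zeta\|^2\le D\Big(V(x)+\frac1T\Big). \tag{7}$$
Thus $\zeta$ estimates the payoffs up to a common shift, and may be slightly optimistic. The transmitter need not know $\theta$.

The difficulty is that $V(x)$ can vary over many orders of magnitude, while the rule cannot depend on $x$. The next lemma deals with this.

**Lemma 3.** *The grid $\mathcal X$ can be partitioned into $O(kS)$ intervals, called cells, such that for every cell $B$ and every $x\in B$,*
$$\sigma_B^2:=\|u(\min B)-u(\max B)\|^2\le36\Big(V(x)+\frac1T\Big). \tag{8}$$

*Proof.* Let $\sigma$ run through the values $2^i/\sqrt T$, $i=0,1,\dots$, up to the first one that is at least $A$. There are $O(S)$ such values. For each $\sigma$, divide the set $\{x:V(x)\le\sigma^2\}$ into classes according to $\lfloor m(x)/\sigma\rfloor$.

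Suppose there are $n$ nonempty classes, and pick one point $y_i$ from each. By Chebyshev's inequality, $|u(y_i)-m(y_i)|\le2\sigma$ with $w$-probability at least $3/4$. On the other hand, each $u$ takes at most $k+1$ values, and each value lies within $2\sigma$ of at most five of the numbers $m(y_i)$. Hence $3n/4\le5(k+1)$.

If $y\le y'$ are the extreme points of a class, the triangle inequality gives $\|u(y)-u(y')\|\le3\sigma$. Cut $\mathcal X$ just before $y$ and just after $y'$, for every class and every $\sigma$. This produces $O(kS)$ cells.

Given $x$, take the least $\sigma$ with $V(x)\le\sigma^2$. Then $\sigma^2\le4V(x)+1/T$. The cell $B$ of $x$ lies between the extreme points of the class of $x$. Every $u$ is monotone, so $\sigma_B\le3\sigma$. ∎

**Lemma 4.** *If $2\le d\le2k$, there is a probing rule with $d$ probes and cost $D=O(kS^3/d)$. It has $e\equiv0$ and uses only the acknowledgments of the probes.*

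*Proof.* Bisect each cell repeatedly down to single points. This gives a binary tree of intervals of depth at most $S$. For a root $B$, and for a non-root node $I$ with parent $I'$, define
$$v_B(u)=u(\min B)-m(\min B),\qquad v_I(u)=u(\min I)-u(\min I')\le0 .$$
For $x\in B$ the sum over the nodes containing $x$ telescopes:
$$\sum_{I\ni x}v_I(u)=u(x)-m(\min B). \tag{9}$$

Discard the non-root nodes with $v_I\equiv0$. Give each root the weight $\pi_B=1$. Give each remaining node of its tree the weight $\pi_I=\|v_I\|^2/\sigma_B^2$, which is positive because $w$ has full support.

At any one depth, the numbers $-v_I(u)$ are decrements of $u$ over non-overlapping parts of $B$. Their squares therefore sum to at most $(u(\min B)-u(\max B))^2$. Hence each depth of each tree has total weight at most one, and
$$\Sigma:=\sum_I\pi_I=O(kS^2).$$

Draw $n=\lfloor d/2\rfloor$ nodes independently with probabilities $\pi_I/\Sigma$. For each drawn node $I$, place probes at $\max I$ and at the grid point preceding $\min I$, if there is one. Their acknowledgments reveal whether $x\in I$.

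Node $I$ is drawn at least once with probability $q_I=1-(1-\pi_I/\Sigma)^n$. Since $(1-p)^n\le1/(1+np)$,
$$\frac1{q_I}-1\le\frac\Sigma{n\pi_I}. \tag{10}$$
Since $(1-p-p')^n\le(1-p)^n(1-p')^n$, the events that two different nodes are drawn have nonpositive covariance.

Counting each drawn node once, set
$$\zeta(u)=\sum_{I\text{ drawn},\ I\ni x}\frac{v_I(u)}{q_I}.$$
By (9), condition (6) holds with $\theta=m(\min B)$ and $e\equiv0$. Only the root term can be positive, so $\zeta\le A(1+\Sigma/n)$.

Write $\zeta=\zeta_0+\zeta_1$, where $\zeta_0$ is the root term. We have $\sqrt{V(\min B)}\le\sqrt{V(x)}+\sigma_B$, so
$$\mathbb E\|\zeta_0\|^2\le(1+\Sigma/n)\big(\sqrt{V(x)}+\sigma_B\big)^2.$$
The terms of $\zeta_1$ have the same sign, so their covariances are nonpositive. The mean of $\zeta_1(u)$ is $u(x)-u(\min B)$. Summing over the at most $S$ non-root nodes containing $x$ and using (10),
$$\mathbb E\|\zeta_1\|^2\le\sigma_B^2+\sum_{I}\|v_I\|^2\frac\Sigma{n\pi_I}\le\Big(1+\frac{S\Sigma}n\Big)\sigma_B^2 .$$
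Together with (8), these bounds give (7) with $D=O(1+S\Sigma/n)=O(kS^3/d)$. ∎

## V. Game Analysis

### A. Regret for $L\ge k+2$

Suppose that every $w$ admits a probing rule with $d$ probes and cost $D$. Put $\eta=\gamma/(16D)$ and let $w_1$ be uniform on $\mathcal E$. For packet $t$, the transmitter tosses a fair coin.

- On heads, it sends the code of Lemma 2 for $w_t$ and sets $\xi_t=0$.
- On tails, it runs the probing rule for $w_t$ and sets $\xi_t=2\zeta$.

In both cases it uses at most $k+d$ layers. It then updates
$$w_{t+1}(u)=\Big(1-\frac1T\Big)\frac{w_t(u)}{H_t\,(1-\eta\xi_t(u))}+\frac1{T|\mathcal E|},\qquad H_t=\sum_u\frac{w_t(u)}{1-\eta\xi_t(u)}. \tag{11}$$
This is well defined because $\eta\xi_t\le\gamma/8<1/2$.

**Lemma 5.** *On every fixed window $W$ and against every jammer, this algorithm has regret $O(kSD/\gamma+1)$ against $\mathcal U_k$.*

*Proof.* Let $\mathbb E_t$ denote expectation given the past and $x_t$. Let $m_t,V_t,\theta_t$ be the values of $m(x_t),V(x_t),\theta$ for $w_t$. By Lemma 2,
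$$\mathbb E_tu_t(x_t)\ge m_t+\frac\gamma2V_t. \tag{12}$$

For $y\le1/2$ we have $(1-y)^{-1}\le1+y+2y^2$. Thus $\ln H_t\le\langle\eta\xi_t+2\eta^2\xi_t^2\rangle$. Using (6), (7) and $4\eta D=\gamma/4$, and then (12),
$$\begin{aligned}\mathbb E_t\ln H_t&\le\eta\Big(m_t-\theta_t+\frac\gamma2V_t+\frac{A+1}T\Big)\\&\le\eta\Big(\mathbb E_tu_t(x_t)-\theta_t+\frac{A+1}T\Big).\end{aligned} \tag{13}$$
In this step the layering gain absorbs the estimation error.

All weights lie between $1/(T|\mathcal E|)$ and $1$, and $(1-1/T)^T\ge1/4$. Iterating (11) over $W$ therefore gives, for every $u$,
$$-\sum_{t\in W}\ln(1-\eta\xi_t(u))\le\ln(4T|\mathcal E|)+\sum_{t\in W}\ln H_t. \tag{14}$$

Now consider
$$Y(u)=\prod_{t\in W}(1-\eta\xi_t(u))\,e^{\eta(u(x_t)-\theta_t)}.$$
Each factor is positive. By (6) and the inequality $(1-y)e^y\le1$, each has conditional mean at most one. Hence $\mathbb EY(u)\le1$, and Jensen's inequality gives $\mathbb E\max_u\ln Y(u)\le\ln|\mathcal E|$. Combining this with (14),
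$$\eta\,\mathbb E\max_{u\in\mathcal E}\sum_{t\in W}(u(x_t)-\theta_t)\le\ln(4T|\mathcal E|^2)+\sum_{t\in W}\mathbb E\ln H_t .$$

Substitute (13). The terms $\theta_t$ cancel, so the regret against $\mathcal E$ is at most $\eta^{-1}\ln(4T|\mathcal E|^2)+A+1$. Passing to $\mathcal U_k$ adds $O(1)$. ∎

Lemmas 4 and 5, with $\gamma$ given by (5), prove our main result.

**Theorem 1.** *In the model of Section II, let $k\ge1$ and $2\le d\le2k$. There is an algorithm with at most $k+d$ layers per packet whose regret against $\mathcal U_k$, on every fixed window and for every jammer, is at most*
$$C\,\frac{k^3}{d^2}\ln^4T .$$
*In particular, $\mathrm{Reg}_T(k+2,k)\le Ck^3\ln^4T$, and $\mathrm{Reg}_T(2k,k)\le Ck\ln^4T$ for $k\ge2$.*

Since the bound holds on every window, an attack during one period cannot cause more than polylogarithmic regret in a later one.

The second spare layer is needed only for probing. If the receiver reports $x_t$ itself, we may take $d=1$ and $\zeta(u)=u(x)-m(x)$. Lemma 5 then gives regret $O(k^2\ln T)$.

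### B. Regret for $L=k$

Without a spare layer, the regret is polynomial in $T$.

**Theorem 2.** *In the model of Section II, for every $k\ge1$ there is $c_k>0$, depending on $k,P,N,J_{\max}$, such that*
$$\mathrm{Reg}_T(k,k)\ge c_kT^{2/3}.$$
*This holds even against jammers with independent, identically distributed levels.*

*Proof.* See Appendix A. ∎

The exponent $2/3$ is exact. For $k=1$, apply Exp3.P [20] to a grid of $T^{1/3}$ rates, following [5].

For $k\ge2$, send only the two probes of Lemma 4 with probability $p=T^{-1/3}$, and then set $\xi_t=\zeta/p$. Otherwise send a code drawn from $w_t$ and set $\xi_t=0$. With $\eta=p^2/(2D)$, the proof of Lemma 5 bounds the regret by
$$O(kS/\eta+\eta DT/p+pT)=O_k(T^{2/3}\ln^4T).$$

## VI. Special Cases

### A. Special Case I: Fixed Rates as the Benchmark

The transmitter in [1] uses one rate per packet, which is the case $k=1$. Here a single spare layer is enough.

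**Theorem 3.** *In the model of Section II, there is a two-layer algorithm whose regret against $\mathcal U_1$, on every fixed window and for every jammer, is at most $C\ln^2T$.*

*Proof.* By Lemma 5 with $k=d=1$, it suffices to find a rule with one probe and cost $O(S)$.

The codes in $\mathcal E$ are indexed by $a\in\mathcal X$. At level $x$, code $a$ earns $r(a)s(a)$, where $s(a)=\mathbf 1\{x\le a\}$ and $r(a)=\ln(1+P/a)$. Note that $r(a)\ge r_0:=r(M)>0$. Let $p=w\{a:a<x\}$. Comparing two independent draws from $w$ gives
$$V(x)\ge r_0^2\,p(1-p). \tag{15}$$

*The probe set.* Put $\varepsilon=\min\{1,\gamma r_0^2/(4A)\}$. Let $\Lambda$ consist of $1$ and all $\lambda\in(0,1)$ for which $\ln\frac\lambda{1-\lambda}$ is a multiple of $\varepsilon/2$ in $[-\ln T-1,\ln T+1]$. Let $\mathcal Q$ be the set of quantiles
$$\min\{a\in\mathcal X:w([N,a])\ge\lambda\},\qquad\lambda\in\Lambda .$$
Its size $Q$ is $O(S)$, and it contains $M$. Let $a^+$ be the least element of $\mathcal Q$ that is at least $a$.

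Let $\lambda$ be the largest element of $\Lambda\cup\{0\}$ not exceeding $p$. If $\lambda>0$, its quantile is smaller than $x$. In every case, therefore, $w\{a:a<x\le a^+\}\le p-\lambda$.

Either $p-\lambda\le1/T$, or the log-odds of $p$ and $\lambda$ differ by at most $\varepsilon/2$. In the latter case $p-\lambda\le(e^{\varepsilon/2}-1)\lambda(1-p)$. Hence
$$w\{a:a<x\le a^+\}\le\varepsilon p(1-p)+1/T. \tag{16}$$

*The rule.* Send the code $a_0$ drawn from $w$, with an independent probe $q$ uniform on $\mathcal Q$. Set
$$\zeta(a)=\big(r(a)-r(a_0)\big)s(a_0)+Q\,r(a)\mathbf 1\{q=a^+\}\big(s(q)-s(a_0)\big).$$
Then $\zeta\le A(Q+1)$ and $\mathbb E\zeta(a)=r(a)s(a^+)-m(x)$. With $\theta=m(x)$ we get $e(a)=r(a)\mathbf 1\{a<x\le a^+\}$. So (6) follows from (15) and (16).

The first term of $\zeta(a)$ is at most $(A/r_0)|r(a)s(a)-r(a_0)s(a_0)|$ in absolute value. Its mean square, with $a$ drawn from $w$, is thus at most $2(A/r_0)^2V(x)$. The mean square of the second term is at most
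$$A^2Q\,\Pr\{s(a^+)\ne s(a_0)\}\le A^2Q\big(3p(1-p)+1/T\big).$$
By (15), condition (7) holds with $D=O(S)$. ∎

Consider now the game of [1] with channel capacity as the utility, and let $Z(J_{\rm ave})$ be its equilibrium value in our units. Suppose the jammer uses the power levels of that game, and let $\bar J=T^{-1}\sum_tj_t$. The empirical distribution of the $j_t$ is a feasible mixed strategy for the budget $\bar J$, so the best fixed rate earns at least $TZ(\bar J)$. The algorithm of Theorem 3 therefore satisfies
$$\frac1T\,\mathbb E\sum_tu_t(x_t)\ge\mathbb EZ(\bar J)-\frac{C\ln^2T}T$$
without being told $\bar J$.

### B. Special Case II: All Codes as the Benchmark

If the level has distribution function $F$, then by (4) and Lemma 1(b) the best expected payoff of a code with thresholds in a finite set $\mathcal A$ is
$$\Phi_F(\mathcal A)=\int_0^P\max_{a\in\mathcal A}\frac{F(a)}{a+z}\,dz. \tag{17}$$

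**Theorem 4.** *In the model of Section II, for all $L\ge1$ and $T\ge2$,*
$$c\Big(\frac T{L^2}+T^{1/3}\Big)\le\mathrm{Reg}_T(L,\infty)\le C\Big(\frac T{L^2}+T^{1/3}\ln^{8/3}T\Big).$$
*The lower bound holds even if the transmitter is told $x_t$ after each packet.*

*Proof.* The lower bound is proved in Appendix B.

For the upper bound, let $F$ be the empirical distribution of the levels. Let $a(z)$ be an observed level that maximizes $F(a)/(a+z)$; no other threshold does better. Write $a=a(z)$ and $a'=a(z')$. Optimality of $a'$ at $z'$ gives $F(a')\ge F(a)(a'+z')/(a+z')$, and hence
$$0\le\frac{F(a)}{a+z}-\frac{F(a')}{a'+z}\le\frac{F(a)(a'-a)(z'-z)}{(a+z)(a'+z)(a+z')}.$$
In particular, $a(\cdot)$ is nondecreasing.

Divide $[0,P]$ into $k$ equal pieces, and on each piece replace $a(\cdot)$ by its value at the left end. The increments of $a(\cdot)$ sum to at most $J_{\max}$, so this lowers (17) by at most $P^2J_{\max}/(N^3k^2)$. Thus the best code in $\mathcal U_k$ is within $O(T/k^2)$ of the best code in $\mathcal U_\infty$.

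For $2\le k\le L/2$, Theorem 1 now gives
$$\mathrm{Reg}_T(L,\infty)\le C\big(T/k^2+k\ln^4T\big).$$
If $L\ge4$, take $k=\min\{\lfloor L/2\rfloor,\,1+\lceil(T/\ln^4T)^{1/3}\rceil\}$. If $L\le3$, the trivial bound $AT$ suffices. ∎

For $L\le T^{1/3}/\ln^{4/3}T$ the two bounds agree up to constants. In this range, exact reports of the jamming power improve on acknowledgments by at most a constant factor.

## VII. Conclusion

On a long-packet Gaussian link with reliable per-layer acknowledgments, a transmitter that does not know the jammer can nearly match the best fixed code, provided it has layers to spare. Two spare layers reduce the regret against $k$-layer codes from order $T^{2/3}$ to a power of $\ln T$, and one spare layer does so against fixed rates. As a consequence, the minimax regret against all codes is determined up to logarithms for every number of layers.

We have not determined the regret with exactly $k+1$ layers and acknowledgment feedback when $k\ge2$, nor the optimal powers of $\ln T$. Our algorithm keeps $T^{O(k)}$ weights, so it runs in polynomial time only for fixed $k$.

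## Appendix A: Proof of Theorem 2

We extend the hidden-perturbation argument of [5]. Two nearby thresholds can locate a perturbation much faster than one, so we build a jammer against which using two nearby thresholds is expensive. Constants in this appendix may depend on $k$.

*The base distribution.* Fix $N<b_1<\dots<b_k=M$. Put $f_k=1$ and
$$f_i=f_{i+1}\frac{b_i+iP/k}{b_{i+1}+iP/k},\qquad i<k .$$
Among the curves $z\mapsto f_i/(b_i+z)$, the ratio of curve $i+1$ to curve $i$ increases strictly and equals one at $iP/k$. So curve $i$ is the strict maximum on $((i-1)P/k,\,iP/k)$.

Let $v$ be the integral over $[0,P]$ of the maximum of all $k$ curves. There is $c_1>0$ such that deleting any one curve lowers this integral by at least $2c_1$. Let $\varphi$ be the maximum of the first $k-1$ curves, with $\varphi=0$ if $k=1$.

For small $\beta>0$, let $K=[M-\beta,M]$. For $a\in K$, define $F_0(a)$ by
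$$\int_0^P\max\Big\{\varphi(z),\frac{F_0(a)}{a+z}\Big\}dz=v. \tag{18}$$
The solution is unique because $v>\int\varphi$, and $F_0(M)=1$.

For $a<a'$ in $K$, neither of the two corresponding curves can lie strictly above the other on all of $[0,P]$. Therefore
$$\frac{a'+P}{a+P}\le\frac{F_0(a')}{F_0(a)}\le\frac{a'}a .$$
It follows that $F_0(a)\ge a/M$, and that $F_0$ is Lipschitz on $K$ with derivative at least $\mu=N/(M(M+P))$.

Below $K$, let $F_0=f_i$ on $K_i=[b_i,b_{i+1})\setminus K$ for $i<k$, and let $F_0=0$ elsewhere. Fix $\beta$ so small that $K\subset(N,M]$, each $K_i$ is nonempty, $F_0$ is a distribution function, and $P\beta/N^2\le c_1$.

Now apply (17) to a set $\mathcal A$ of at most $k$ thresholds. A threshold in $K_i$ contributes at most curve $i$. A threshold in $K$ contributes at most curve $k$ plus $\beta/N^2$. So if $\mathcal A$ misses some $K_i$, then $\Phi_{F_0}(\mathcal A)\le v-c_1$. Otherwise $\mathcal A$ has at most one threshold in $K$, and (18) gives $\Phi_{F_0}(\mathcal A)\le v$.

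Call a packet *double* if it has at least two thresholds in $K$. Such a packet misses some $K_i$, so it earns at most $v-c_1$ in expectation under $F_0$.

*The perturbations.* Divide the middle third of $K$ into $n$ open intervals $I_1,\dots,I_n$ of length $\ell=\beta/(3n)$. Define the distribution functions
$$F_j(a)=F_0(a)+\frac\mu2\operatorname{dist}(a,I_j^c).$$

Take the code that attains (18) with $a$ the midpoint of $I_j$. Its layer with threshold $a$ has rate at least $v-\int\varphi$. Under $F_j$ this code therefore earns at least $v+c_2\ell$, for a constant $c_2>0$. On the other hand, under $F_j$ every code in $\mathcal U_k$ earns at most $v+A\mu\ell$, and it earns at most $v$ if it has no threshold in $I_j$.

*The information bound.* Consider the divergence of one packet's acknowledgments under $F_0$ from those under $F_j$. It is zero if no threshold lies in $I_j$. Otherwise we bound it by the $\chi^2$ divergence.

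- If the packet is not double, only two outcomes change probability, each by at most $\mu\ell/4$. Each has probability at least $\mu\beta/3$, because it contains an outer third of $K$. The divergence is $O(\ell^2)$.
- If the packet is double, the divergence is at most that of $F_0$ from $F_j$, which is at most $\mu\ell/2$.

Let an algorithm have worst-case regret $R$. We may assume $R\le T^{2/3}$. Let $\mathbb P_j$ be the law of its codes and acknowledgments when the levels are independent with distribution $F_j$. Under $\mathbb P_0$, the expected number of double packets is at most $R/c_1$. Each packet meets at most $k$ of the intervals $I_j$, so the chain rule gives
$$\frac1n\sum_{j=1}^n\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le C\Big(\frac T{n^3}+\frac R{n^2}\Big).$$

Let $T_j$ be the number of packets with a threshold in $I_j$. Since $\sum_jT_j\le kT$, Pinsker's inequality gives
$$\frac1n\sum_{j=1}^n\frac{\mathbb E_jT_j}T\le\frac kn+C\sqrt{\frac T{n^3}+\frac R{n^2}} .$$
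Take $n=\lceil C_1T^{1/3}\rceil$, with $C_1$ so large that the right side is at most $c_2/(2A\mu)$. Then for some $j$,
$$R\ge c_2\ell T-A\mu\ell\,\mathbb E_jT_j\ge c_2\ell T/2\ge c_kT^{2/3}.\qquad∎$$

## Appendix B: The Lower Bound in Theorem 4

Let $g:[0,M]\to[1,e^A]$ be nonincreasing and constant on $[0,N]$, with $\int g=P+M$. For each packet, the jammer independently draws $y$ from the density $g/(P+M)$ and uses the level $x=\max(y,N)$.

By Lemma 1(a), the step function below $\ln g$ that agrees with it at the observed levels, and has those levels as thresholds, is a code. So the benchmark is at least $\sum_t\ln g(x_t)$.

Every code $u$ satisfies $\int e^u\le\int g$ and $1\le e^u\le e^A$. Hence
$$\begin{aligned}\mathbb E[\ln g(x)-u(x)]&\ge\frac1{P+M}\int_0^M\Big(g\ln\frac g{e^u}-g+e^u\Big)\\&\ge c\int_N^M(g-e^u)^2.\end{aligned} \tag{19}$$

*The term $T/L^2$.* Take $g_0(y)=1+\rho\min(M-y,J_{\max})$, with $\rho>0$ fixed by $\int g_0=P+M$. An $L$-layer code is constant on each of at most $L+1$ intervals that cover $[N,M]$. Therefore
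$$\int_N^M(g_0-e^u)^2\ge\frac{\rho^2J_{\max}^3}{12(L+1)^2}.$$
Summing (19) over the packets gives regret at least $cT/L^2$.

*The term $T^{1/3}$.* We use the classical hypercube construction for monotone densities (see [21]). Divide $[N,M]$ into $n$ intervals of length $\ell=J_{\max}/n$. On the $i$th interval, let $\psi_i$ be one period of a sine wave of amplitude $\rho\ell/(2\pi)$ that vanishes at both ends. Then $|\psi_i'|\le\rho$, $\int\psi_i=0$, and $\int\psi_i^2$ is a constant multiple of $n^{-3}$. So
$$g_\omega=g_0+\sum_i\omega_i\psi_i$$
is admissible for every $\omega\in\{\pm1\}^n$.

If $\omega$ and $\omega'$ differ only in coordinate $i$, the divergence between the two laws of all $T$ levels is $O(T/n^3)$. Choose $n=\lceil C_2T^{1/3}\rceil$ with $C_2$ large enough that their total variation distance is at most $1/2$.

On the $i$th interval, the squared distances of any function from $g_\omega$ and from $g_{\omega'}$ sum to at least $2\int\psi_i^2$. For uniformly random $\omega$, and any $u_t$ chosen from the earlier levels, it follows that
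$$\mathbb E\int_N^M(g_\omega-e^{u_t})^2\ge\frac12\sum_i\int\psi_i^2\ge\frac c{n^2}.$$
By (19), some $\omega$ forces regret at least a constant multiple of $T/n^2$, which is of order $T^{1/3}$. ∎
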